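# Sharp limits of graph-based optimal transport over an underactuated chain with drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the graph discretization of Elamvazhuthi and Grover computes optimal transport over the periodic chain of integrators $\dot x_j=\sin x_{j+1}$, $\dot x_d=u$, in dimension $d\ge2$. We use uniform grids with an even number of cells per axis, continuous time, exact endpoint constraints, and a sufficiently long fixed horizon. The graph cost converges to the true cost for all positive $C^\alpha$ densities if and only if $d\le5$ and $\alpha>d-\frac32$. For $d\le5$, the graph problem is feasible on fine grids when $\alpha>d-2$, and can be infeasible when $\alpha<d-2$. For $d\ge6$, there are positive analytic densities whose true transport cost is zero, and for which the graph problem has no solution on any sufficiently fine grid. This last failure comes from the corner in the upwind transition rates. A smooth choice of rates removes the restriction on $d$ and leaves both regularity thresholds unchanged.

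## 1. Introduction

Set-oriented methods replace a flow by a Markov chain on the cells of a partition, with transition rates given by the fluxes across cell faces [11]. Elamvazhuthi and Grover [8] combined these rates with a graph version of the Benamou–Brenier formula [4]. The result is a convex program for steering one distribution to another under a control-affine system.

They proved that this program is feasible between positive measures in two cases: driftless bracket-generating systems, and fully actuated systems with drift. Underactuated systems with drift were left out. The difficulty they identified, with the double integrator as the example, is that trajectories may have to leave the computational domain. Convergence under grid refinement was discussed only heuristically.

The continuous problem with drift is studied in [1, 5, 9]. For its driftless Euclidean counterpart there is a detailed theory of discretization. It gives convergence on periodic grids [12], conditions on general meshes [13], and convergence for arbitrary measures [16], with rates for a suitable scheme [14]. None of these results requires regularity of the densities. On the other hand, discretization and vanishing viscosity can make exact controls of linear PDEs very expensive [6, 15, 19]. We know of no earlier sharp conditions for feasibility or convergence of graph transport with an underactuated drift.

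We study the system
$$
\dot x_j=\sin x_{j+1}\quad(1\le j<d),\qquad \dot x_d=u,\qquad x\in M=(\mathbb R/2\pi\mathbb Z)^d. \tag{1}
$$
Its linearization at the origin is the chain of $d$ integrators. There is no boundary, and any two states can be joined in a fixed time $T_d$. Hence, for longer horizons, every obstruction found below is caused by the discretization.

**Contributions.** Fix $T\ge T_d$, and consider the scheme of [8] on uniform even grids of mesh $h$, with exact endpoint constraints. For $2\le d\le5$ and positive $C^\alpha$ densities, Theorems 3.2 and 4.1 give the following picture as $h\to0$.

| Regularity | Graph problem |
|---|---|
| $\alpha<d-2$ | can be infeasible on arbitrarily fine grids |
| $d-2<\alpha<d-\frac32$ | feasible, with worst-case cost of order $h^{2\alpha-2d+3}$ |
| $\alpha=d-\frac32$ | feasible, but the cost need not converge to the true cost |
| $\alpha>d-\frac32$ | the cost converges to the true cost |

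Already for $d=2$, a target that is constant on each of two boxes produces an excess cost that survives refinement. For $d\ge6$, even analyticity guarantees neither convergence nor feasibility (Theorem 4.2).

The lower bounds have a common mechanism. Numerical diffusion erases detail at the scale of one cell in time $O(h)$, so any such detail in the target must be created at the last moment. In that short time, the control has to act through the whole chain. For smooth targets, the corner of the upwind rates itself creates detail of size $h^3$, which the control then has to cancel.

## 2. Background and Mathematical Preliminaries

### 2.1. Optimal Transport over the Chain

Densities and integrals on $M$ refer to normalized Lebesgue measure. Let $g_0$ be the drift in (1), which is divergence-free. Let $c_T(x,y)$ be the infimum of $\int_0^Tu^2dt$ over controls steering $x$ to $y$. Following [1], set
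$$
W^2=\inf_\pi\int c_T\,d\pi,
$$
where $\pi$ ranges over couplings of the probability densities $\mu_0$ and $\mu_T$. The controlled continuity equation is
$$
\partial_t\rho+g_0\cdot\nabla\rho+\partial_dJ=0. \tag{2}
$$

**Lemma 2.1.** *There is $T_d\ge2$ such that, for $T\ge T_d$, the cost $c_T$ is bounded and the following holds. Given positive continuous $\mu_0,\mu_T$ and $\epsilon>0$, there is $\delta>0$ with this property. For all smooth probability densities $\bar\mu_0,\bar\mu_T$ uniformly within $\delta$ of $\mu_0,\mu_T$, Eq. (2) has a smooth solution $(\bar\rho,\bar J)$ with*
$$
\bar\rho\ge0,\qquad \bar\rho(0)=\bar\mu_0-\delta,\qquad \bar\rho(T)=\bar\mu_T-\delta,\qquad \int_0^T\!\!\int_M\frac{\bar J^2}{\bar\rho}\le W^2+\epsilon .
$$

The proof is in Appendix A.

### 2.2. The Infinitesimal Generator

Let $N$ be even and $h=2\pi/N$. The cells are cubes of side $h$ whose centers have coordinates $(n+\frac12)h$. Write $\Pi_h$ for cell averaging, and $D_j^\pm$ for forward and backward difference quotients. The average over the grid is $\langle\cdot\rangle$, and the average over $x_j$ alone is $\langle\cdot\rangle_j$. Put
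$$
f=\frac{\sin(h/2)}{h/2}\,\sin,\qquad f^\pm=\max(\pm f,0),\qquad q=f^++f^-.
$$
The sine has constant sign on each cell. Hence the flux formula of [8, 11] assigns the rate $f^\pm(x_{j+1})/h$ to the edge $x\to x\pm he_j$. The generator on densities is $A=A_d$, where $A_j=B_1+\dots+B_{j-1}$ and
$$
B_j=-f^+D_j^-+f^-D_j^+=-\frac f2\,(D_j^++D_j^-)+\frac{hq}2\,D_j^+D_j^- . \tag{3}
$$
The coefficients in (3) are evaluated at $x_{j+1}$. The adjoint is $B_j^*=f^+D_j^+-f^-D_j^-$.

Let $z^{(j)}$ denote the average of $z$ over $x_{j+1},\dots,x_d$. For $j<d$,
$$
(Az)^{(j)}=A_jz^{(j)}-D_j^-\Gamma_jz^{(j+1)},\qquad
\Gamma_jy=\big\langle f^+y-f^-y(\cdot+he_j)\big\rangle_{j+1}. \tag{4}
$$

### 2.3. Norms on the Grid

A *derivative* of a grid function is a product of operators $D_j^+$, together with $\partial_t$ if the function depends on time. Let $\|z\|_{m,p}$ be the largest $L^p$ norm of a derivative of order at most $m$. It is taken over space, or over space and time. For a function of space and $0<\gamma<1$, let $|z|_{m+\gamma}$ be the largest $\gamma$-Hölder norm of these derivatives. Constants $c,C>0$ never depend on $h$.

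We have $|q|+|D^+q|\le C$. The second difference quotient of $q$ is $O(1/h)$ on the four cells next to $0$ and $\pi$, and $O(1)$ elsewhere. Since $hD_j^\pm$ is bounded, the product rule in (3) gives
$$
\|B_jz\|_{m,p}\le C\|z\|_{m+1,p}\qquad\text{for } m\le2 . \tag{5}
$$

We also need grid versions of two standard facts. They are proved in Appendix B.

**Lemma 2.2.** *(a) Suppose a linear map is bounded from $\|\cdot\|_{m,\infty}$ to $\|\cdot\|_{m',\infty}$ and from $\|\cdot\|_{m+1,\infty}$ to $\|\cdot\|_{m'+1,\infty}$, uniformly in $h$. Then it is uniformly bounded from $|\cdot|_{m+\gamma}$ to $|\cdot|_{m'+\gamma}$.*

*(b) There is a linear map $(b_0,\dots,b_m)\mapsto Z(s,x)$, commuting with grid translations, such that $\partial_s^iZ(0)=b_i$ and $Z=0$ for $s\ge\frac12$. For any $\gamma\in(0,1)$, put $b_*=\sum_i|b_i|_{m-i+\gamma}$. The derivatives of $Z$ of order at most $m$ are bounded by $Cb_*$, and those of order $m+1$ by $Cb_*(s+h)^{\gamma-1}$.*

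## 3. Problem Setup and Analysis

### 3.1. Formulation on the Graph

The control edges $x\to x\pm he_d$ have rate $1/h$. Merge the two directed momenta on each edge into one signed momentum $J$. The controlled advection equation of [8] then reads
$$
\partial_t\rho-A\rho+D_d^-J=0,\qquad \rho\ge0,\qquad \rho(0)=\Pi_h\mu_0,\quad\rho(T)=\Pi_h\mu_T . \tag{6}
$$
A *transport* is a solution with $\rho$ absolutely continuous and $J$ integrable in time. The problem is *infeasible* if there is no transport. The graph cost of [8] is
$$
\tilde W_h^2=\inf\int_0^T\langle a\rangle\,dt,\qquad
a=\frac{J(x)^2}{2}\left(\frac1{\rho(x)}+\frac1{\rho(x+he_d)}\right),
$$
with $0/0=0$. The action density $a$ is subadditive in $(\rho,J)$, and
$$
J(x)^2\le \tfrac12\,a(x)\,\big(\rho(x)+\rho(x+he_d)\big). \tag{7}
$$

**Lemma 3.1.** *For any sequence of transports with bounded cost and $h\to0$,*
$$
\liminf\int_0^{T-\sqrt h}\langle a\rangle\,dt\ge W^2 .
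$$

*Proof.* By (7), $\int_{t_1}^{t_2}\langle|J|\rangle\le C|t_2-t_1|^{1/2}$. Also $A^*\phi\to g_0\cdot\nabla\phi$ uniformly for smooth $\phi$. So a subsequence realizing the lower limit converges weakly to a weakly continuous, measure-valued solution of (2) joining $\mu_0$ to $\mu_T$.

Apply (7) and lower semicontinuity of $\int J^2/\rho$ on $[0,T']$, and let $T'\uparrow T$. This gives $J=u\rho$, with $\int u^2\,d\rho\,dt$ at most the lower limit. By the superposition principle [3, Theorem 8.2.1], $\rho$ is the law of a random trajectory of $\dot x=g_0+ue_d$. Its endpoints form a coupling of cost at most $\int u^2\,d\rho\,dt$. ∎

### 3.2. Controllability and Convergence up to Dimension Five

**Theorem 3.2.** *Let $2\le d\le5$ and $T\ge T_d$. Let $\mu_0,\mu_T\in C^\alpha(M)$ be positive probability densities, with $\alpha>d-2$. Then $\tilde W_h<\infty$ for all small $h$. If $\alpha<d-\frac32$, then $\tilde W_h^2=O(h^{2\alpha-2d+3})$. If $\alpha>d-\frac32$, then $\tilde W_h\to W$.*

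We will project a smooth, nearly optimal solution onto the grid, correct its endpoints, and remove the residual one coordinate at a time. The last step borrows the ideas of flatness [10] and of algebraic solvability, which was used for Fokker–Planck equations in [7].

Let $I_jy$ be the solution $Y$ of $D_j^-Y=y-\langle y\rangle_j$ with $\langle Y\rangle_j=0$. The operator $I_j$ commutes with translations and is uniformly bounded on every $L^p$. For $\langle z\rangle=0$, define
$$
[z]_j=I_jz^{(j)},\qquad\text{so that}\qquad z^{(j)}=\sum_{i\le j}D_i^-[z]_i . \tag{8}
$$

**Lemma 3.3.** *For $j\le d\le5$, $0\le m\le d-j$ and $p\in\{2,\infty\}$,*
$$
\|[Az]_j\|_{m,p}\le C\sum_{i\le\min(j+1,d)}\|[z]_i\|_{m+j+1-i,\,p}.
$$
*For $m<d-j$, the same estimate holds in Hölder norms, with $\gamma$ added to every order.*

*Proof.* Call the sum $R$. By (8), $\|z^{(j)}\|_{m,p}+\|z^{(j-1)}\|_{m+1,p}\le CR$. Apply $I_j$ to (4), where the $\Gamma_j$ term is absent if $j=d$. There are three kinds of terms.

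In the $\Gamma_j$ term, write $z^{(j+1)}=z^{(j)}+D_{j+1}^-[z]_{j+1}$ and sum by parts in $x_{j+1}$. Since $f^\pm$ are Lipschitz, its norm is at most $CR$.

For $l<j-1$, we have $I_jB_lz^{(j)}=B_l[z]_j$. Here $j\ge3$, so $m\le2$ and (5) applies.

It remains to treat $I_jB_{j-1}z^{(j)}$, where $j\ge2$ and $m\le3$. A derivative containing $D_j^+$ cancels $I_j$, up to a shift and a mean. Then (5) applies with $m-1$. Any other derivative commutes with $I_jB_{j-1}$. For these derivatives, use $z^{(j)}=z^{(j-1)}+D_j^-[z]_j$ and
$$
\|I_jB_{j-1}(y+D_j^-Y)\|_{0,p}\le C\big(\|y\|_{1,p}+\|Y\|_{1,p}\big),
$$
which follows from the product rule in $x_j$.

The Hölder estimate follows by applying Lemma 2.2(a) to each map $Y\mapsto[AD_i^-Y]_j$, where $Y=Y(x_1,\dots,x_i)$. ∎

For a time-dependent source $r$ with $\langle r(t)\rangle=0$, put
$$
\mathcal N_\infty(r)=\sum_{j<d}\|[r]_j\|_{d-j-1,\infty},\qquad
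\mathcal N_2(r)=\sum_{j\le d}\|[r]_j\|_{d-j,2}.
$$

**Lemma 3.4.** *Let $d\le5$. Suppose that $\partial_t^i[r]_j=0$ at $t=0,T$ whenever $i<d-j$. Then the equation $\partial_t\eta-A\eta+D_d^-J=r$ has a solution with $\eta(0)=\eta(T)=0$ and*
$$
\|\eta\|_{0,\infty}\le C\mathcal N_\infty(r),\qquad \|J\|_{0,2}\le C\mathcal N_2(r).
$$

*Proof.* Choose a function $w$ of one variable, supported in $(0,\pi)$, with $\langle w\rangle=0$ and $\langle fw\rangle=1$. For small $h$, it can be taken as a combination of two fixed smooth bumps with bounded coefficients. Then $\langle f^+w\rangle=1$ and $\langle f^-w\rangle=0$. Set $\eta_1=0$, $J_1=[r]_1$, and
$$
\eta_{j+1}=\eta_j+(J_j-\Gamma_j\eta_j)\,w(x_{j+1}),\qquad
J_{j+1}=[r]_{j+1}-I_{j+1}(\partial_t-A_{j+1})\eta_{j+1}.
$$

We claim that $(\partial_t-A_j)\eta_j+D_j^-J_j=r^{(j)}$. This holds for $j=1$. By construction, $\langle\eta_{j+1}\rangle_{j+1}=\eta_j$ and $\Gamma_j\eta_{j+1}=J_j$. By (4) and the claim for $j$, the function $r^{(j+1)}-(\partial_t-A_{j+1})\eta_{j+1}$ has mean zero in $x_{j+1}$. It therefore equals $D_{j+1}^-J_{j+1}$, which is the claim for $j+1$.

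By induction using (5), $J_j$ and $\eta_{j+1}$ are bounded by $C\mathcal N_2(r)$ in $\|\cdot\|_{d-j,2}$. For $j<d$, they are also bounded by $C\mathcal N_\infty(r)$ in $\|\cdot\|_{d-j-1,\infty}$. The only step outside the range of (5) is the estimate of $J_2$ when $d=5$. There, $A_2\eta_2=-fw\,D_1^-J_1$ has a smooth coefficient, so the estimate still holds.

The same induction shows that the time derivatives of $J_j$ and $\eta_{j+1}$ of order less than $d-j$ vanish at both endpoints. Take $\eta=\eta_d$ and $J=J_d$. ∎

*Proof of Theorem 3.2.* Fix $\gamma\in(0,1)$ with $d-2+\gamma<\alpha$. Fix $\epsilon>0$, and take $\delta$ from Lemma 2.1. For $0<\kappa\le\delta$, choose mollifications $\bar\mu_0,\bar\mu_T$ within $\kappa$ of $\mu_0,\mu_T$ in $C^{d-2+\gamma}$. Let $(\bar\rho,\bar J)$ be the solution given by that lemma. Below, $C$ is independent of $\epsilon,\delta,\kappa$. The terms $O(\cdot)$ and $o(1)$ refer to $h\to0$ with these three parameters fixed.

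*Step 1: the residual.* By (2) and (3),
$$
r:=-(\partial_t-A)\Pi_h\bar\rho-D_d^-\Pi_h\bar J=h\sigma_0+h\sum_{l<d}q(x_{l+1})\,\sigma_l,
$$
where every derivative of each $\sigma_l$ is bounded uniformly in $h$. Also $\langle r\rangle=0$.

Consider a spatial derivative of $[r]_j$ of order $m\ge1$. The number of differences falling on $q$ is zero for $j=1$. It is at most $m-1$ for $j=2$, because of $I_2$, and at most $m$ for $j\ge3$. Since $d\le5$, it is at most two when $m=d-j$, and at most one when $m<d-j$. Hence, in spatial norms and uniformly in time,
$$
\|[r]_j\|_{d-j-1,\infty}=O(h),\qquad \|[r]_j\|_{d-j,\infty}=O(1),\qquad \|[r]_j\|_{d-j,2}=O(h^{1/2}),
$$
where the first bound is for $j<d$. The first two bounds imply $|[r]_j|_{d-j-1+\gamma}=O(h^{1-\gamma})$. All of this also holds for each time derivative of $r$.

*Step 2: the endpoints.* Define
$$
b^0=\Pi_h(\mu_T-\bar\mu_T),\qquad b^{i+1}=Ab^i+\partial_t^ir(T).
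$$
Then
$$
|[b^i]_j|_{d-j-i+\gamma}\le C\kappa+o(1)\qquad(i+j\le d). \tag{9}
$$
For $i=0$, this follows from the choice of $\bar\mu_T$, since $I_1$ gains one derivative on functions of $x_1$ alone. The induction step is the Hölder estimate of Lemma 3.3, together with Step 1.

Apply Lemma 2.2(b) with $m=d-j$ near $t=T$, and add the analogous extension near $t=0$. This gives functions $Z_j(t,x_1,\dots,x_j)$ with $\langle Z_j\rangle_j=0$ and $\partial_t^iZ_j(T)=[b^i]_j$ for $i\le d-j$. By (9),
$$
\|Z_j\|_{d-j,\infty}\le C\kappa+o(1),\qquad
\|Z_j\|_{d-j+1,2}\le(C\kappa+o(1))\,\theta_h,
$$
where $\theta_h^2=\int_0^1(s+h)^{2\gamma-2}ds$.

Set $z=\sum_jD_j^-Z_j$. Then $[z]_j=Z_j$, $z(T)=b^0$, and $z(0)=\Pi_h(\mu_0-\bar\mu_0)$. Moreover, $\|z\|_{0,\infty}\le C\kappa+o(1)$. For the term $j=d$, this holds because the extension commutes with $D_d^-$, and $D_d^-[b^0]_d=b^0-\langle b^0\rangle_d$.

*Step 3: the exact transport.* Let $r'=r-(\partial_t-A)z$. The function $[Az]_j$ depends only on $Z_1,\dots,Z_{j+1}$. Hence, for $i<d-j$,
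$$
\partial_t^i[r']_j(T)=[\partial_t^ir(T)-b^{i+1}+Ab^i]_j=0,
$$
and likewise at $t=0$. Lemma 3.3 and the previous steps give
$$
\mathcal N_\infty(r')\le C\kappa+o(1),\qquad \mathcal N_2(r')\le(C\kappa+o(1))\,\theta_h .
$$
Let $(\eta,J')$ be the solution from Lemma 3.4 with source $r'$, and set
$$
\rho=\Big(\Pi_h\bar\rho+\frac\delta2\Big)+\Big(\frac\delta2+z+\eta\Big),\qquad J=\Pi_h\bar J+J'.
$$
If $\kappa$ and then $h$ are small, the second bracket is at least $\delta/4$. Thus $(\rho,J)$ solves (6). Subadditivity of the action gives
$$
\tilde W_h^2\le W^2+\epsilon+o(1)+\delta^{-1}(C\kappa+o(1))^2\,\theta_h^2<\infty .
$$

If $\alpha>d-\frac32$, choose $\gamma>\frac12$, so that $\theta_h$ is bounded. Let $h$, $\kappa$ and $\epsilon$ tend to zero, in this order. Together with Lemma 3.1, this gives $\tilde W_h\to W$.

If $\alpha<d-\frac32$, keep the same transport. Repeat only its $L^2$ estimates, with $\gamma=\alpha-d+2<\frac12$ and a constant in place of $\kappa$ in (9). Then $\theta_h^2=O(h^{2\alpha-2d+3})$. ∎

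### 3.3. Lower Bounds near the Final Time

In this subsection $d\ge2$ and $T>0$ are arbitrary, $\mu_T$ is bounded, and $(\rho,J)$ is any transport. Write $s=T-t$ and $\tau=\sqrt h$, and let
$$
\mathcal C_\tau=\int_{T-\tau}^T\langle a\rangle\,dt .
$$
We bound $\mathcal C_\tau$ by testing (6) against a wave packet at the grid frequency. Such packets are a standard tool in the control of discretized waves [19].

Call a transport *speed-limited* if $|J(x)|\le2(\rho(x)+\rho(x+he_d))$. By (4), for $d'<d$ the marginal $\rho^{(d')}$ of any transport is a speed-limited transport in dimension $d'$, with momentum $\Gamma_{d'}\rho^{(d'+1)}$.

Fix $j\in\{1,2\}$ with $j<d$. *Layer $n$* is the set of cells with $x_j=(n+\frac12)h$, and $\langle\cdot\rangle_{[n]}$ is the average over it. Test functions will be defined for $n\in\mathbb Z$, without periodicity in $n$. We pair them with grid functions by $(\phi,\rho)=\sum_{n\in\mathbb Z}\langle\phi\rho\rangle_{[n]}$. Then
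$$
\frac d{ds}\big(\phi(s),\rho(T-s)\big)=(\partial_s\phi-A^*\phi,\rho)-(D_d^+\phi,J). \tag{10}
$$

The control cannot move mass between layers. This gives
$$
P_n(s):=\langle\rho(T-s)\rangle_{[n]}\le C(1+s/h). \tag{11}
$$
Indeed, the flux between layers $l$ and $l+1$ is at most $C(P_l+P_{l+1})/h$ in absolute value. So for $R\ge1$, the sum $\sum_le^{-|l-n|/R}P_l(s)$ has logarithmic derivative at most $C/(hR)$. At $s=0$ it is at most $CR\sup\mu_T$. Taking $R=1+s_0/h$ proves (11) at time $s_0$.

Fix nonnegative $\beta,\chi\in C_c^\infty(\pi/3,2\pi/3)$, both positive at $\pi/2$. Fix an integer $k$, with $k=0$ if $j=1$. Put $F=\max(f^+,\frac14)$ and $L=\sum_{j<l<d}B_l^*$. Let $\psi(s,\xi,x_{j+1},\dots,x_d)$ solve
$$
\partial_s\psi=L\psi+\lambda\psi,\qquad \psi(0)=\chi(x_{j+1}),
$$
where
$$
h\lambda=F(x_{j+1})\big(e^{i(\xi+khs)}-1\big)+f^-(x_{j+1})\big(e^{-i(\xi+khs)}-1\big).
$$
The test function is
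$$
\phi=e^{ik(x_1+sx_2)}\int\beta(\xi)\,e^{in\xi}\,\psi\,d\xi .
$$
When $j=2$, we read $x_2$ here as the real number $(n+\frac12)h$.

**Lemma 3.5.** *There are $c,C>0$, independent of $k$, with the following property. Put $\omega=e^{-cs/h}(1+|n|)^{-6}$. For $0\le s\le\tau$ and $h\le h_0(k)$,*
$$
|\phi|\le C\omega,\qquad |D_d^+\phi|\le Ch^{d-j-1}\omega,
$$
$$
A^*\phi-\partial_s\phi=-\tfrac12k^2h^2\,|n+\tfrac12|\,\phi+O_k\big(h^3(1+|n|)^3\omega\big).
$$
*If $k=0$, the remainder is $O(e^{-c/h}\omega)$.*

*Proof.* Let $\xi$ range over a small complex neighborhood of $[\pi/3,2\pi/3]$. There, $\operatorname{Re}\lambda\le-c/h$ and $|D_{j+1}^+\lambda|\le C/h$. Since $L$ is a Markov generator, the evolution operator contracts the supremum norm at rate $c/h$, and $|\psi|\le e^{-cs/h}e^{sL}\chi$.

The function $D_{j+1}^+\psi$ solves the same equation, with bounded initial value and a source bounded by $Ch^{-1}\|\psi\|_\infty$. For $l>j$, the variable $x_{l+1}$ enters the coefficients only through $B_l^*$. So $D_{l+1}^+\psi$ has zero initial value and a source bounded by $C\|D_l^+\psi\|_\infty$. After decreasing $c$, Duhamel's formula gives
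$$
\|D_l^+\psi\|_\infty\le Ch^{l-j-1}e^{-cs/h}\qquad(j<l\le d). \tag{12}
$$
Since $\psi$ is holomorphic in $\xi$, Cauchy's estimates give the same bounds for its $\xi$-derivatives. Six integrations by parts prove the first two claims.

We have $F=f^+$ on $[\pi/6,5\pi/6]$. To reach the support of $\chi$ from outside this interval, the coordinate $x_{j+1}$ must make at least $\pi/(6h)$ jumps. Its jump rate is $O(1/h)$, so by the Poisson tail bound this has probability at most $e^{-c/h}$ within time $\tau$. Using Cauchy's estimates again, replacing $f^+$ by $F$ causes an error $O(e^{-c/h}\omega)$. This settles the case $k=0$.

For $j=2$, up to that error, $A^*\phi-\partial_s\phi$ equals $\phi$ times
$$
if(x_2)\frac{\sin kh}h-q(x_2)\frac{1-\cos kh}h-ikx_2
=-\tfrac12k^2h|x_2|+O_k\big(h^3(1+|n|)^3\big).\qquad∎
$$

Define
$$
Q_h=(\phi(0),\Pi_h\mu_T)+\frac{k^2h^2}2\int_0^\tau\big(|n+\tfrac12|\,\phi(s),\,\rho(T-s)\big)\,ds .
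$$

**Proposition 3.6.** *There is an error $E_h=O_k(h^4)$, smaller than every power of $h$ if $k=0$, such that*
$$
|Q_h-E_h|^2\le Ch^{2d-2j-1}\int_{T-\tau}^T\sum_{n\in\mathbb Z}\frac{\langle a\rangle_{[n]}}{(1+|n|)^6}\,dt\le Ch^{2d-2j-2}\,\mathcal C_\tau . \tag{13}
$$
*If the transport is speed-limited, then also*
$$
|Q_h-E_h|\le Ch^{d-j}. \tag{14}
$$
*Here $C$ depends only on $d$, $\beta$, $\chi$ and $\sup\mu_T$.*

*Proof.* Integrate (10) over $[0,\tau]$. By Lemma 3.5 and (11),
$$
Q_h=\int_0^\tau(D_d^+\phi,J)\,ds+E_h,\qquad \int_0^\tau\sum_n\omega P_n\,ds\le Ch .
$$
By (7), $\langle|J|\rangle_{[n]}^2\le\langle a\rangle_{[n]}P_n$. The Cauchy–Schwarz inequality gives the first bound in (13). The second follows from $\sum_{n\bmod N}\langle a\rangle_{[n]}=N\langle a\rangle$. For a speed-limited transport, $\langle|J|\rangle_{[n]}\le4P_n$, which gives (14). ∎

## 4. Examples

Write $\check\beta(n)=\int\beta(\xi)e^{in\xi}d\xi$. This sequence decays rapidly. All its moments vanish, because $\beta$ vanishes near $0$.

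### 4.1. Targets of Limited Smoothness

**Theorem 4.1.** *Let $d\ge2$ and $T>0$, and let $\mu_0$ be any probability density.*

*(a) For non-integer $\alpha>0$, consider the positive $C^\alpha$ density*
$$
\mu_T=1+\frac{1-2^{-\alpha}}2\sum_{l\ge0}2^{-l\alpha}\cos(2^lx_1),
$$
*and let $N\to\infty$ through powers of two. Then $\tilde W_h^2\ge ch^{2\alpha-2d+3}$ for large $N$. If $\alpha=d-\frac32$, then $\liminf\tilde W_h^2\ge W^2+c$. If $\alpha<d-2$, the problem is infeasible for large $N$.*

*(b) Let $\mu_T=1+\frac12\operatorname{sgn}(\sin x_1)$. If $d=2$, then $\liminf\tilde W_h^2\ge W^2+c$. If $d\ge3$, the problem is infeasible for all small $h$.*

*Proof.* Take $j=1$ and $k=0$, so that $Q_h=\langle\chi\rangle\sum_n\check\beta(n)\,\Pi_h\mu_T(n)$.

(a) Among the frequencies $\pm2^lh$ modulo $2\pi$, only $\pi/2$ lies in the support of $\beta$, and it occurs for exactly one $l$. Cell averaging multiplies this mode by a fixed nonzero number. Hence $|Q_h|\ge ch^\alpha$.

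The same bound holds if the test function is translated by any number of layers. Averaging the first inequality in (13) over the $N$ translations gives
$$
h^{2\alpha}\le Ch^{2d-3}\,\mathcal C_\tau .
$$
This proves the first claim, and the second follows by adding Lemma 3.1. If $\alpha<d-2$, then $d\ge3$. Applying (14) to the marginal in dimension $d-1$ gives $h^\alpha\le Ch^{d-2}$, which fails for small $h$.

(b) Here $Q_h/\langle\chi\rangle$ tends to
$$
\sum_{n\ge0}\check\beta(n)=\int\frac{\beta(\xi)}{1-e^{i\xi}}\,d\xi,
$$
whose real part is $\frac12\int\beta>0$. For $d=2$, (13) gives $\mathcal C_\tau\ge c$, and Lemma 3.1 applies. For $d\ge3$, the two-dimensional marginal violates (14). ∎

### 4.2. Smooth Targets in Dimension Six and Higher

**Theorem 4.2.** *Let $T>0$, and let $\mu_0$ be any probability density. Let $\mu_T$ be a smooth positive probability density such that $x_1\mapsto\mu_T^{(3)}(x_1,0,\pi/2)$ is not constant.*

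*(a) If $d=6$, then $\liminf\tilde W_h^2\ge W^2+c$ for some $c>0$.*

*(b) If $d\ge7$, the problem is infeasible for all small $h$.*

*(c) There is an absolute constant $k_0$ such that, for $d=6$ and each integer $k\ge k_0$, the problem with $\mu_T=1+\frac12\cos kx_1$ is infeasible for all small $h$.*

The condition on $\mu_T$ is open and dense among smooth positive densities. We may take $\mu_0$ to be the pullback of $\mu_T$ by the time-$T$ flow of $g_0$. Then $W=0$, and $\mu_0$ is analytic if $\mu_T$ is.

*Proof.* Take $j=2$. We claim that for any sequence of transports in dimension at least five,
$$
\frac{Q_h}{h^3}\longrightarrow\frac{k^2}2K\Lambda_k,\qquad
\Lambda_k=\int e^{ikx_1}\frac{\chi(x_3)}{\sin x_3}\,\mu_T^{(3)}(x_1,0,x_3)\,dx_1dx_3, \tag{15}
$$
where $K\ne0$ depends only on $\beta$.

*Step 1: the first term of $Q_h$.* This term has the form $\sum_n\check\beta(n)R_h((n+\frac12)h)$, where $R_h$ has a uniformly bounded fourth derivative. By Taylor's formula and the vanishing moments, it is $O(h^4)$.

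*Step 2: the density near the final time.* Fix $\sigma\ge0$ and $n$. Let $G(x_1,x_3)$ be smooth and supported in $\pi/3\le x_3\le2\pi/3$. We show that
$$
\langle G\rho(T-h\sigma)\rangle_{[n]}\longrightarrow\int G\,\mu_T^{(3)}(x_1,0,x_3)\,dx_1dx_3 . \tag{16}
$$
For $0\le s\le h\sigma$, put $v=(s/h-\sigma)f(x_3)$. Let $\vartheta$ equal $Ge^{-v}v^l/l!$ on layer $n-l$ for $l\ge0$, and zero on layers above $n$.

Then $\partial_s\vartheta=B_2^*\vartheta$, and $\vartheta$ is independent of $x_4,\dots,x_d$. On layer $n-l$, both $B_1^*\vartheta$ and $B_3^*\vartheta$ are bounded by $C^{l+1}/l!$. Thus (10) and (11) give
$$
\langle G\rho(T-h\sigma)\rangle_{[n]}=(\vartheta(0),\Pi_h\mu_T)+O(h).
$$
The values of $\vartheta(0)$ on all layers sum to $G$, so (16) follows from the continuity of $\mu_T$.

*Step 3: the second term of $Q_h$.* By (12), $L\psi$ is bounded. Hence, for fixed $\sigma$ and uniformly in the other variables,
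$$
\psi(h\sigma)\longrightarrow\chi(x_3)\exp\big(\sigma(e^{i\xi}-1)\sin x_3\big).
$$
Substitute $s=h\sigma$ in the definition of $Q_h$ and use (16). Lemma 3.5 and (11) justify dominated convergence in $n$ and $\sigma$. Integration in $\sigma$ then gives (15), with
$$
K=\sum_n|n+\tfrac12|\int\frac{\beta(\xi)e^{in\xi}}{1-e^{i\xi}}\,d\xi .
$$
The second difference of $|n+\frac12|$ equals $1$ at $n=0,-1$ and vanishes elsewhere. Summing by parts twice gives
$$
K=\int\frac{\beta(\xi)(1+e^{-i\xi})}{(2\cos\xi-2)(1-e^{i\xi})}\,d\xi,\qquad
\operatorname{Re}K=-\frac12\int\beta(\xi)\cot^2\frac\xi2\,d\xi<0 .
$$

*Step 4: conclusion.* By hypothesis, $\Lambda_k\ne0$ for some $k\ne0$ and some $\chi$ concentrated near $\pi/2$. Then $|Q_h|\ge ch^3$.

For $d=6$, (13) gives $\mathcal C_\tau\ge c$, and Lemma 3.1 proves (a). For $d\ge7$, apply (14) to the six-dimensional marginal. It gives $|Q_h|=O(h^4)$, a contradiction that proves (b).

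For (c), fix $\beta$ and $\chi$. Then $\Lambda_k=\frac14\int\chi/\sin$ does not depend on $k$. If transports exist along a sequence $h\to0$, apply (14) and (15) to their five-dimensional marginals. This gives $k^2\le C$, with $C$ independent of $k$. ∎

Theorems 3.2, 4.1(a) and 4.2 combine as follows.

**Corollary 4.3.** *Let $d\ge2$, $T\ge T_d$ and $\alpha>0$. Then $\tilde W_h\to W$ for every pair of positive $C^\alpha$ probability densities if and only if $d\le5$ and $\alpha>d-\frac32$.*

**Remark 4.4 (smooth rates).** Replace $(f^+,f^-)$ by $(1+f,\,1)$. This preserves the drift and adds diffusion, but now $q=2+f$ is smooth. Hence (5) holds for every $m$, and the residual $r$ in Section 3.2 is $O(h)$ in every norm. These were the only reasons for assuming $d\le5$, so Theorem 3.2 holds for the new rates in every dimension.

Theorem 4.1 also remains true. Its proof uses only that the rates are consistent, nonnegative, bounded and Lipschitz, with $f^+\ge\frac14$ on $[\pi/6,5\pi/6]$. For the new rates, the thresholds $d-2$ and $d-\frac32$ are therefore sharp in every dimension.

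## 5. Conclusions and Future Directions

For the periodic chain on uniform even grids, the feasibility results of [8] extend to underactuated dynamics with drift up to dimension five, for sufficiently regular positive densities. Convergence of the cost needs another half derivative. From dimension six on, neither property holds for all smooth positive densities. These failures occur on a controllable system without boundary, and a longer fixed horizon does not remove them.

The lower bounds rely on matching the final cell masses exactly. It would be useful to find the smallest terminal tolerance that restores convergence for arbitrary measures. We have not settled feasibility at $\alpha=d-2$, or computed the excess cost in the critical cases.

## Appendix A. Proof of Lemma 2.1

*Controllability.* For $2\le j\le d$,
$$
[\partial_j,g_0]=\cos x_j\,\partial_{j-1},\qquad [\partial_j,[\partial_j,g_0]]=-\sin x_j\,\partial_{j-1}.
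$$
So the Lie rank condition holds everywhere. A control-affine system with unrestricted controls on a compact connected manifold is controllable if it satisfies this condition and its drift preserves volume [2, Chapter 8].

The linearization at the equilibrium $0$ is controllable. Hence all points in a neighborhood of $0$ can be steered to and from $0$ in time one. By continuity and compactness, every point of $M$ can be steered to and from $0$ in uniformly bounded time. By waiting at $0$, any two points can be joined through $0$ in any time $T\ge T_d$.

*Regular controls.* Call a control *regular* if the endpoint map is a submersion at it. A covector annihilating the range of its differential satisfies $p_d\equiv0$ and $\dot p_{j+1}=-p_j\cos x_{j+1}$. So a control is regular whenever $\prod_{j\ge2}\cos x_j\ne0$ at some time along its trajectory.

Let $\bar c$ be the infimum of the energy over regular controls. It is finite everywhere, because trajectories through $0$ are regular. Moreover, $\bar c(x,\cdot)=c_T(x,\cdot)$ for almost every $x$.

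Let $u$ be a regular control from $x$ to $y$. Choose smooth $w_1,\dots,w_d$ whose images under the endpoint differential form a basis. Let $\Phi_t^\lambda$ be the flow with control $u_\lambda=u+\sum_l\lambda_lw_l$. Then
$$
(x',\lambda)\mapsto(x',\Phi_T^\lambda x') \tag{17}
$$
is a local diffeomorphism at $(x,0)$. So $\bar c$ is upper semicontinuous, and hence $\bar c$ and $c_T$ are bounded. By the implicit function theorem, $u$ can also be replaced by a smooth regular control with the same endpoints and nearly the same energy.

*Smooth couplings.* Choose a coupling $\pi$ and a continuous function $\hat c>\bar c$ with $\int\hat c\,d\pi<W^2+\epsilon/2$. Cover $M\times M$ by finitely many images of charts (17), on which the controls are smooth and have energy below $\hat c$.

Let $\pi'$ be any smooth nonnegative measure on $M\times M$. Split it by a partition of unity, and pull each piece back to a smooth compactly supported density $\nu(x',\lambda)$. Sum the functions
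$$
\int\nu\big((\Phi_t^\lambda)^{-1}x,\lambda\big)\,d\lambda,\qquad
\int u_\lambda(t)\,\nu\big((\Phi_t^\lambda)^{-1}x,\lambda\big)\,d\lambda
$$
over the pieces. Since the flows preserve volume, this gives a smooth solution $(\bar\rho,\bar J)$ of (2) joining the marginals of $\pi'$. By the Cauchy–Schwarz inequality, its action is at most $\int\hat c\,d\pi'$.

Finally, take a mollifier $\varkappa$ and numbers $0<\delta<\vartheta<1$. For $t\in\{0,T\}$, put $\nu_t=\bar\mu_t-\delta-(1-\vartheta)\,\mu_t*\varkappa$, which has mass $\vartheta-\delta$. Set
$$
\pi'=(1-\vartheta)\,\pi*(\varkappa\otimes\varkappa)+\frac{\nu_0\otimes\nu_T}{\vartheta-\delta}.
$$
Choose $\vartheta$ small, then $\varkappa$ narrow, then $\delta$ small. Positivity and continuity of $\mu_t$ give $\nu_t\ge0$. The measure $\pi'$ is smooth, has marginals $\bar\mu_t-\delta$, and satisfies $\int\hat c\,d\pi'\le W^2+\epsilon$. ∎

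## Appendix B. Proof of Lemma 2.2

Let $\mathcal S$ be tensor-product cardinal spline interpolation of a fixed, sufficiently high odd degree. Its B-spline coefficients are obtained from the data by convolution with a fixed summable sequence. Derivatives of a B-spline series are B-spline series of difference quotients [18]. Hence $\mathcal S$ maps each of our supremum and Hölder grid norms boundedly into the corresponding norm on $M$, uniformly in $h$. Restriction to the grid is bounded in the other direction. Part (a) now follows from real interpolation between $C^m(M)$ and $C^{m+1}(M)$, which gives $C^{m+\gamma}(M)$ [17].

For (b), choose $\varkappa\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,m$. Let $\zeta$ be a smooth cutoff, equal to one near $0$ and zero for $s\ge\frac12$. Set
$$
Z(s,x)=\zeta(s)\sum_{i=0}^m\frac{s^i}{i!}\int\varkappa(y)\,(\mathcal Sb_i)(x-sy)\,dy .
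$$
The moment conditions give the prescribed derivatives at $s=0$.

After differentiating, integration by parts in $y$ lets each remaining factor of $s$ remove one derivative from $\mathcal Sb_i$. So a derivative of $Z$ of order $n$ is a bounded combination of averages of derivatives of $\mathcal Sb_i$ of order at most $\max(n-i,0)$. This proves the bound for $n\le m$.

For $n=m+1$, the inequality $\|b_i\|_{m+1-i,\infty}\le Ch^{\gamma-1}b_*$ gives the bound $Ch^{\gamma-1}b_*$. Alternatively, one more integration by parts produces $s^{-1}$ times a kernel of mean zero, acting on a $\gamma$-Hölder function. This gives $Cs^{\gamma-1}b_*$. Take the smaller of the two bounds. Difference quotients are averages of derivatives, so the estimates pass to the grid. ∎
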